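\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{Almost sure detection boundaries for monitoring\\ cointegrating regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomised monitoring schemes for cointegrating regressions control size and power conditionally on almost every sample. We find, with exact constants, the smallest break that any procedure can detect with this guarantee. Suppose that a break at date $k$ must be reported within $d$ periods, where $d$ grows polynomially, and let $\bar d=\min(k,d)$. In long-run standard deviation units, the boundary for a change in the slope is $4\{\ln\ln k+\nu\ln(k/\bar d)\}/\bar d$, where $\nu=1/2$ for one regressor and $\nu=1$ for the least favourable direction among several. The boundary for a change to non-cointegration is $8\{\ln\ln k+\ln(k/\bar d)\}/d$. One non-randomised scheme attains both, simultaneously over all break dates and sizes, and also identifies which kind of break has occurred. It allows for endogeneity and serial dependence, and needs only a strong approximation for partial sums. The matching lower bounds hold in the Gaussian model and cover randomised procedures. The $t$-ratio is inefficient: where the optimal constant is $4$, it needs at least $3\sqrt3$.

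\medskip\noindent\textit{Keywords:} cointegration, sequential monitoring, randomised tests, detection boundary, law of the iterated logarithm.
\end{abstract}

\section{Introduction}

We consider the regression
\begin{equation}\label{model}
y_i=\beta'x_i+\epsilon_i+\{\Delta'x_i+\sigma(v_i-v_k)\}I[i>k],\qquad 1\le i\le T,
\end{equation}
where $x_i$ is a $p$-dimensional $I(1)$ vector, $\epsilon_i$ is weakly dependent and $v_i$ is an unobserved stochastic trend. The first $m$ observations form a calibration sample. At an unknown date $k\ge m$, the slope may change ($\Delta\ne0$) or cointegration may be lost ($\sigma>0$).

Monitoring after a calibration sample goes back to Chu, Stinchcombe and White (1996). Wagner and Wied (2017) treat cointegrating regressions by weak convergence methods. Trapani and Whitehouse (2020, henceforth TW) work with almost sure rates and randomisation, and their guarantee is of a stronger type. For almost every realisation of the data, the conditional probability of a false alarm is asymptotically at most $\alpha$, and the conditional probability of detecting a break tends to one. Their Theorem 4 extends this to breaks that shrink polynomially in $m$. They also note that an alarm does not reveal which kind of break has taken place.

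This raises two questions. What is the smallest break that \emph{any} procedure can detect with such a guarantee? And how much larger must the break be if its kind is to be identified too? We answer the first with exact constants, and show that identification costs nothing to first order. For example, let $k=m$ and $T\ge 2m$. In natural units the two boundaries are
\begin{equation}\label{headline}
\frac{4\ln\ln m}{m}\quad\text{for }\Delta,\qquad\qquad \frac{8\ln\ln m}{T-m}\quad\text{for }\sigma .
\end{equation}
Theorems \ref{upper} and \ref{lower} also give the boundaries for later breaks and tighter deadlines.

The optimality results for on-line detection that we know of concern probabilities or expected delays. Yu et al.\ (2023) and Bastian and Kutta (2025) obtain optimal rates for changes in a mean. Dou et al.\ (2026) monitor the mean reversion of a cointegrating error, with expected delay optimal up to logarithms. Tests that almost surely err finitely often are studied by Cover (1973) and Dembo and Peres (1994) for fixed hypotheses on i.i.d.\ data, and iterated logarithm lower bounds in sequential testing go back to Farrell (1964). These results do not yield (\ref{headline}). With integrated regressors the information in a window stays random in the limit, and an almost sure guarantee must survive the rare windows in which it is small. This is why the cost is $\ln\ln m$ and not $(\ln\ln m)^{1/2}$.

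As regards method, our scheme is built from known parts. It compares two windows of equal length, as in MOSUM procedures and in Bastian and Kutta (2025). It uses low-frequency averages, as in M\"uller and Watson (2013), and the endogeneity correction of Phillips and Hansen (1990). The detector of non-cointegration is a point-optimal quadratic form in the spirit of Jansson (2005), which we make insensitive to one change in the slope. The logarithmic factor has the form found by Cs\"org\H{o} and R\'ev\'esz (1979) for Wiener increments.

As regards technique, the numbers $4$ and $8$ are reciprocals of Chernoff (1952) exponents. They come from a discrete version of the Cameron and Martin (1944) formula. We use no strong approximation for stochastic integrals. In the lower bounds, a procedure may look far beyond the observations that carry the information, so the usual conditional Borel--Cantelli argument fails. We replace it by a second moment argument, in the style of Kochen and Stone (1964), applied to partial couplings.

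Section \ref{theory} contains the assumptions, the scheme and the two theorems. Section \ref{discussion} compares them with TW and treats the $t$-ratio, and Section \ref{conclusions} concludes. Lemmas are in Appendix \ref{lemmas} and the main proofs in Appendix \ref{proofs}.

We write $c_0,c_1,\dots$ for positive constants which may differ between occurrences. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, $s_{\min}$ is the smallest singular value, and $F^+=(F'F)^{-1}F'$. The standard normal distribution function is $\Phi$.

\section{Theory}\label{theory}

\subsection{Main assumptions}

Let $u_i=x_i-x_{i-1}$, with $x_0$ observed. As in TW, one infinite sequence $(x_i,\epsilon_i,v_i)$ is given, whereas $T$, $k$, $\Delta$ and $\sigma$ may vary with $m$.

\begin{assumption}\label{sip}
There are a $(p+1)$-dimensional Wiener process $W=(W_x',W_\epsilon)'$ with positive definite covariance $\Omega$, an independent standard Wiener process $W_v$, and $0<\rho<1/2$ such that
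\[
\|x_t-W_x(t)\|+\Big|\sum_{i\le t}\epsilon_i-W_\epsilon(t)\Big|+|v_t-W_v(t)|=O_{a.s.}(t^\rho).
\]
\end{assumption}

\begin{assumption}\label{horizon}
It holds that $m<T\le m^\theta$ for some $\theta>1$.
\end{assumption}

Assumption \ref{sip} is the strong approximation in Assumption 1(ii) of TW, imposed jointly on all partial sums. For i.i.d.\ innovations with $r>2$ moments, and $v$ independent of the rest, it holds with $\rho=1/r$ (Einmahl, 1987, 1989). See Liu and Lin (2009) for dependent innovations.

Partition $\Omega$ conformably with $W$, and put
\[
\Sigma=\Omega_{xx},\qquad \lambda=\Sigma^{-1}\Omega_{x\epsilon},\qquad \omega^2=\Omega_{\epsilon\epsilon}-\lambda'\Sigma\lambda .
\]
The sizes of the two breaks are measured by $|\Delta|_*=(\Delta'\Sigma\Delta)^{1/2}/\omega$ and $\sigma_*=\sigma/\omega$.

\subsection{Hypotheses of interest and the detection boundaries}

The null hypothesis $H_0$ is $\Delta=0$, $\sigma=0$. A \emph{procedure} is a sequence of alarm times $\tau_m\in\{m+1,\dots,T,\infty\}$. The event $\{\tau_m\le n\}$ may depend on the observations up to time $n$ and on auxiliary randomness independent of the data. Let $P^*$ denote probability conditional on the data.

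We call a procedure \emph{valid} if, for some $\alpha<1$,
\begin{equation}\label{valid}
\limsup_{m\to\infty}P^*(\tau_m\le T)\le\alpha\quad\text{a.s. under }H_0 .
\end{equation}
It \emph{detects} the breaks $(k_m,\Delta_m,\sigma_m)$ within $d_m$ periods if, when these are inserted in (\ref{model}),
\begin{equation}\label{detect}
P^*(\tau_m\le k_m+d_m)\to1\quad\text{a.s.}
\end{equation}
For $k_m+d_m=T$, these are the properties in Corollary 1 of TW. A procedure is \emph{invariant} if it is unaffected by replacing $y_i$ with $y_i+b'x_i$ for all $i$, for any $b$. Procedures based on least squares residuals are invariant.

With $\bar d=\min(k,d)$, define
\begin{equation}\label{bound}
L_\nu(k,d)=\ln\ln k+\nu\ln(k/\bar d),\qquad
b_1(k,d)=\frac{4L_\nu(k,d)}{\bar d},\qquad b_2(k,d)=\frac{8L_1(k,d)}{d}.
\end{equation}
Here and below, $\nu=1/2$ if $p=1$ and $\nu=1$ if $p\ge2$.

\subsection{Estimation of $\Omega$}

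Fix $\gamma\in(2\rho,1)$; this is the only tuning constant. For a block length $h$, let $\sum_{(t)}$ denote summation over block $t$, that is, over $(t-1)h<i\le th$.

Take $h=\lceil m^\gamma\rceil$ and $1\le t\le\lfloor m/h\rfloor$. Let $\widehat E_t$ be the residuals from regressing $h^{-1/2}\sum_{(t)}y_i$ on $\sum_{(t)}x_i$. Let $\widehat\Omega$ be the average outer product of the vectors $(h^{-1/2}\sum_{(t)}u_i',\widehat E_t)'$, replaced by the identity if it is singular. It determines $\widehat\Sigma$, $\widehat\lambda$ and $\widehat\omega$.

\begin{proposition}\label{lrv}
Under Assumption \ref{sip}, $\widehat\Omega-\Omega=O_{a.s.}(m^{-\kappa_0})$ for some $\kappa_0>0$.
\end{proposition}

\subsection{The monitoring scheme}

Let $M_J=(\min(s,t))_{s,t\le J}$ and $C_J=M_J-\frac12\mathbf 1\mathbf 1'-\frac16I$. Then $C_J$ is the covariance matrix of the integrals of a standard Wiener process over $(0,1],\dots,(J-1,J]$. At each time $m<n\le T$, proceed as follows.

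\begin{description}
\item[Step 1] For each power of two $h\ge n^\gamma$ that divides $n$, put
\[
N=n/h,\qquad \ell=\ln\ln n+\ln N,\qquad \ell_\nu=\ln\ln n+\nu\ln N .
\]
Each integer $J\le N$ with $\ell^2\le J\le\ell^3$ defines a \emph{window} $(n,h,J)$.

\item[Step 2] For $t\le N$ compute
\[
Y_t=\widehat\omega^{-1}h^{-1/2}\sum\nolimits_{(t)}(y_i-\widehat\lambda'u_i),\qquad
X_t=h^{-3/2}\widehat\Sigma^{-1/2}\sum\nolimits_{(t)}x_i .
\]

\item[Step 3] If $N>2J$, regress $Y_t$ on $X_t$ over $N-2J\le t<N-J$ and over $N-J<t\le N$. Call the estimates $\widehat b_-$ and $\widehat b_+$. Issue a \emph{slope signal} if both designs have full rank and
\[
D=J\|\widehat b_+-\widehat b_-\|>2\ell_\nu+4\sqrt\ell .
\]

\item[Step 4] Let $Y=(Y_{N-J+1},\dots,Y_N)'$, and put
\[
z=8(\ell+\sqrt\ell),\qquad A=\{I-(I+z^2C_J/J^2)^{-1}\}^{1/2},\qquad q=\lceil\ln\ell\rceil .
\]
Divide these $J$ blocks into consecutive groups of $q$, merging any remainder into the last group. For a group $g$, let $\mathcal L_g$ be the space of vectors that are arbitrary on $g$, equal to one affine function of $X_t$ before $g$, and equal to another after $g$. Issue a \emph{non-cointegration signal} if
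\[
S=\min_g\min_{w\in\mathcal L_g}\|A(Y-w)\|^2>z .
\]
\end{description}

Let $\tau_{1,m}$ and $\tau_{2,m}$ be the first times at which some window gives a signal in Step 3 and in Step 4, respectively. Both are invariant.

\begin{theorem}\label{upper}
Let Assumptions \ref{sip} and \ref{horizon} hold, and fix $\eta>0$ and $\gamma'\in(\gamma,1)$. There is an a.s.\ finite $m_0$ such that the following hold for all $m\ge m_0$, all $k\ge m$, all $\Delta\in\mathbb R^p$, all $\sigma\ge0$ and all $k^{\gamma'}\le d\le T-k$.
\begin{enumerate}
\item[(i)] There is no signal up to time $k$, and none at all under $H_0$. If $\sigma=0$, then $\tau_{2,m}=\infty$.
\item[(ii)] If $\sigma=0$ and $|\Delta|_*\ge(1+\eta)b_1(k,d)$, then $\tau_{1,m}\le k+d$.
\item[(iii)] If $\sigma_*\ge(1+\eta)b_2(k,d)$, then $\tau_{2,m}\le k+d$, whatever the value of $\Delta$.
\end{enumerate}
\end{theorem}

Thus $\tau_m=\min(\tau_{1,m},\tau_{2,m})$ satisfies (\ref{valid}) with $\alpha=0$, and satisfies (\ref{detect}) above the boundaries. Since $m_0$ does not depend on the break, the date and size of the break may be arbitrary functions of the sample path.

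The scheme also gives a diagnosis. At time $n$, report non-cointegration if $\tau_{2,m}\le n$, and a change in the slope if $\tau_{1,m}\le n<\tau_{2,m}$. In both (ii) and (iii), this report is correct from time $k+d$ onwards.

\subsection{Lower bounds}

We show that the constants cannot be reduced, already in the Gaussian special case of Assumption \ref{sip}.

\begin{assumption}\label{gauss}
It holds that $x_0=0$, the $(u_i',\epsilon_i)'$ are i.i.d.\ $N(0,\Omega)$ with $\Omega$ positive definite, and $v$ is an independent standard Gaussian random walk.
\end{assumption}

\begin{assumption}\label{dates}
The integer sequences $k_m$ and $d_m$ are non-decreasing and regularly varying with positive indices, and $m\le k_m<k_m+d_m\le T$. Either (a) $k_{m+1}-k_m\le d_m\le k_m$ for all large $m$, or (b) $d_m\ge k_m$ for all large $m$.
\end{assumption}

\begin{theorem}\label{lower}
Let Assumptions \ref{horizon}--\ref{dates} hold, and let $0<\eta<1$. No valid procedure detects any of the following sequences of breaks within $d_m$ periods.
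\begin{enumerate}
\item[(i)] $\sigma_m=0$, and $\Delta_m$ is non-random with $0<|\Delta_m|_*\le(1-\eta)4L_{1/2}(k_m,d_m)/\bar d_m$. In case (b), we require here that the procedure be invariant.
\item[(ii)] $\sigma_m=0$, $p\ge2$, case (a) holds, and $\Delta_m$ is a function of $x_1,\dots,x_{k_m}$ with $\Delta_m'x_{k_m}=0$ and $0<|\Delta_m|_*\le(1-\eta)b_1(k_m,d_m)$.
\item[(iii)] $\Delta_m=0$, and $\sigma_m$ is non-random with $\sigma_m/\omega\le(1-\eta)b_2(k_m,d_m)$.
\end{enumerate}
\end{theorem}

The procedure may know $\Omega$ and the sequence of alternatives. Except where invariance is imposed, it may know $\beta$ too.

Part (i) matches Theorem \ref{upper} when $p=1$, and for every $p$ when $\ln(k/\bar d)=o(\ln\ln k)$, which includes case (b). Part (ii) matches it in the remaining cases. Its breaks cause no jump in the regression function at the break date. Part (iii) always matches.

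\section{Discussion and extensions}\label{discussion}

\subsection{Power versus shrinking alternatives}

The constants have a simple informal explanation. In one window, the smallest possible sum of the two error probabilities is about $\exp(-|\Delta|_*\bar d/4)$ for a slope change when $\Delta'x_i$ starts near zero. It is about $\exp(-\sigma_*d/8)$ for a loss of cointegration. These probabilities must be summable over disjoint windows, of which there are $k/\bar d$ each time $k$ doubles.

A single regressor is near zero in only a fraction $(\bar d/k)^{1/2}$ of the windows, which gives $\nu=1/2$. With two or more regressors, some linear combination vanishes at every date. For $d=k^a$ with $a<1$, the boundaries are therefore asymptotic to $2$, $4$ and $8$ times $(1-a)\ln k/d$, for one slope, several slopes and non-cointegration respectively.

Now take $k=m$ and $T$ of order $m^\theta$. Theorem 4 of TW gives the same sufficient conditions for both kinds of break. By (\ref{headline}), the two kinds in fact differ by a power of $m$. Longer monitoring keeps lowering the boundary for $\sigma$, whereas for $\Delta$ the observations after time $2m$ do not even improve the constant.

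The conditions of TW involve the exponents $\delta-\varepsilon$ and $\theta(\theta-2+\delta)/\{2(\theta-1)\}$, where $0<\delta<1$. As printed, the second applies when $\theta>2$, and it can then exceed one. For a slope change at $k=m$, Theorem \ref{lower}(i) rules this out. Their proof suggests that the two ranges of $\theta$ were interchanged in the statement. Read that way, both exponents are below one, and Theorem \ref{upper} improves on both conditions by a power of $m$.

There is no conflict with the local power results of Wagner and Wied (2017). A conventional level-$\alpha$ test is not required to satisfy (\ref{valid}).

\subsection{The cost of studentising}

Step 3 compares coefficients without dividing by their standard errors. This choice matters. Take $p=1$, $\Omega=I$ and $k_m=d_m=m$, and suppose that $\beta$ is known. By Theorems \ref{upper} and \ref{lower} the boundary is $4\ln\ln m/m$. The Wald and generalised likelihood ratio tests are both based on
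\[
t_m=\sum_{i=m+1}^{2m}x_i(y_i-\beta x_i)\Big/\Big(\sum_{i=m+1}^{2m}x_i^2\Big)^{1/2}.
\]

\begin{proposition}\label{tratio}
In this setting, let Assumption \ref{gauss} hold, and let $\Delta_m$ be non-random with $|\Delta_m|\le(1-\eta)3\sqrt3\,\ln\ln m/m$ for some $0<\eta<1$. There are no non-random critical values $z_m$ such that, almost surely, $|t_m|\le z_m$ eventually under $H_0$ and $|t_m|>z_m$ eventually under the alternative.
\end{proposition}

The $t$-ratio thus needs breaks that are almost 30\% larger. It applies the same critical value whatever the observed information. The optimal rule can afford a lower one when information is scarce, because such windows are rare.

\section{Conclusions}\label{conclusions}

We have found the exact price of almost sure size and power in monitoring a cointegrating regression. Randomisation does not lower this price, and identifying the kind of break does not raise it.

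The results have limits. They are first-order asymptotics on a logarithmic or iterated logarithmic scale, and we make no finite-sample claims for the scheme. The constants are optimal over the class in Assumption \ref{sip}, and may be improvable for a particular non-Gaussian law. We have not treated deterministic regressors, or delays below $k^{2\rho}$. Finally, if $p\ge2$, $d\ll k$ and the direction of $\Delta$ is fixed in advance, our bounds differ by a factor of at most two.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bastian, P. and T. Kutta (2025). TWIN: Two window inspection for online change point detection. arXiv:2510.11348.
\item Cameron, R. H. and W. T. Martin (1944). The Wiener measure of Hilbert neighborhoods in the space of real continuous functions. \textit{J. Math. Phys.} 23, 195--209.
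\item Chernoff, H. (1952). A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \textit{Ann. Math. Statist.} 23, 493--507.
\item Chu, C.-S. J., M. Stinchcombe and H. White (1996). Monitoring structural change. \textit{Econometrica} 64, 1045--1065.
\item Cover, T. M. (1973). On determining the irrationality of the mean of a random variable. \textit{Ann. Statist.} 1, 862--871.
\item Cs\"org\H{o}, M. and P. R\'ev\'esz (1979). How big are the increments of a Wiener process? \textit{Ann. Probab.} 7, 731--737.
\item Dembo, A. and Y. Peres (1994). A topological criterion for hypothesis testing. \textit{Ann. Statist.} 22, 106--117.
\item Dou, B., S. Gavioli-Akilagun, S. Tiwari and Q. Yao (2026). Pairs trading: A change point perspective. arXiv:2612.35567.
\item Einmahl, U. (1987). Strong invariance principles for partial sums of independent random vectors. \textit{Ann. Probab.} 15, 1419--1440.
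\item Einmahl, U. (1989). Extensions of results of Koml\'os, Major, and Tusn\'ady to the multivariate case. \textit{J. Multivariate Anal.} 28, 20--68.
\item Farrell, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. \textit{Ann. Math. Statist.} 35, 36--72.
\item Jansson, M. (2005). Point optimal tests of the null hypothesis of cointegration. \textit{J. Econometrics} 124, 187--201.
\item Kochen, S. and C. Stone (1964). A note on the Borel--Cantelli lemma. \textit{Illinois J. Math.} 8, 248--251.
\item Liu, W. and Z. Lin (2009). Strong approximation for a class of stationary processes. \textit{Stochastic Process. Appl.} 119, 249--280.
\item M\"uller, U. K. and M. W. Watson (2013). Low-frequency robust cointegration testing. \textit{J. Econometrics} 174, 66--81.
\item Phillips, P. C. B. and B. E. Hansen (1990). Statistical inference in instrumental variables regression with I(1) processes. \textit{Rev. Econom. Stud.} 57, 99--125.
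\item Trapani, L. and E. Whitehouse (2020). Sequential monitoring for cointegrating regressions. arXiv:2003.12182.
\item Wagner, M. and D. Wied (2017). Consistent monitoring of cointegrating relationships: The US housing market and the subprime crisis. \textit{J. Time Series Anal.} 38, 960--980.
\item Wedin, P.-\AA. (1973). Perturbation theory for pseudo-inverses. \textit{BIT} 13, 217--232.
\item Yu, Y., O. H. Madrid Padilla, D. Wang and A. Rinaldo (2023). A note on online change point detection. \textit{Sequential Anal.} 42, 438--471.
\end{list}}

\appendix

\section{Technical Lemmas}\label{lemmas}

The processes $B=\Sigma^{-1/2}W_x$, $B_0=(W_\epsilon-\lambda'W_x)/\omega$ and $W_v$ are independent standard Wiener processes. For a block length $h$, define
\begin{gather*}
\xi_t=h^{-3/2}\int_{th-h}^{th}B(s)\,ds,\qquad V_t=h^{-3/2}\int_{th-h}^{th}W_v(s)\,ds,\qquad Z_t=\frac{B_0(th)-B_0(th-h)}{h^{1/2}},\\
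\widetilde\xi_t=h^{-3/2}\Sigma^{-1/2}\sum\nolimits_{(t)}x_i,\qquad \widetilde V_t=h^{-3/2}\sum\nolimits_{(t)}v_i,\qquad
\widetilde Z_t=\frac{\sum_{(t)}(\epsilon_i-\widehat\lambda'u_i)}{\widehat\omega h^{1/2}} .
\end{gather*}
The law of $(\xi_t,V_t,Z_t)_{t\ge1}$ does not depend on $h$.

By Gaussian tail bounds and the Borel--Cantelli lemma, the oscillations of the Wiener processes over unit intervals in $[0,n]$ are $O_{a.s.}(\ln n)$. So are all the normalised increments $h^{-1/2}\{W(th)-W(th-h)\}$ with $th\le n$. Hence Assumption \ref{sip} gives, uniformly in $h\ge n^\gamma$ and $th\le n$,
\begin{equation}\label{approx}
\|\widetilde\xi_t-\xi_t\|+|\widetilde V_t-V_t|+h^{-1/2}\Big\|\sum\nolimits_{(t)}(u_i',\epsilon_i)'-W(th)+W(th-h)\Big\|=O_{a.s.}(n^{\rho-\gamma/2}).
\end{equation}

We use two further standard facts. First, let $\Gamma\ge0$ and let $P$ be an orthogonal projection of corank $r$. Eigenvalue interlacing gives
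\begin{equation}\label{interlace}
\det(I+P\Gamma P)\ge(1+\|\Gamma\|)^{-r}\det(I+\Gamma).
\end{equation}
Second, if $0\le\pi_j\le1$ is adapted to a filtration $\mathcal G_j$, then $\sum\pi_j$ and $\sum E(\pi_j|\mathcal G_{j-1})$ a.s.\ diverge together. We call this L\'evy's lemma.

\begin{lemma}\label{det}
(i) For $s\ge0$, $\ Js-Js^3/24-\ln2\le\ln\det(I+s^2M_J)\le Js$.

(ii) It holds that $I/12\le C_J\le J^2I$. Also, $\ln\det(I+c^2C_J/J^2)=c+O(1)$ as $J\to\infty$, uniformly in $0\le c\le16\sqrt J$.
\end{lemma}

\begin{proof}
The matrix $M_J^{-1}$ has determinant one. It is tridiagonal, with diagonal $(2,\dots,2,1)$ and off-diagonal entries $-1$. So $f_J=\det(I+s^2M_J)=\det(M_J^{-1}+s^2I)$ satisfies $f_J=(2+s^2)f_{J-1}-f_{J-2}$, with $f_0=1$ and $f_1=1+s^2$. If $\sinh\phi=s/2$, the solution is $f_J=\cosh\{(2J+1)\phi\}/\cosh\phi$, which lies in $[e^{2J\phi}/2,e^{2J\phi}]$. Since $s-s^3/24\le2\phi\le s$, (i) follows.

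Given the values of a Wiener process at the integers, its integrals over unit intervals are independent with variance $1/12$. Hence $C_J\ge I/12$, and the trace gives $C_J\le J^2I$. Let $s=c/J$, so that $Js^2\le256$. We have
\[
I+s^2(M_J-I/6)=(1-s^2/6)\{I+s^2(1-s^2/6)^{-1}M_J\},
\]
whose log-determinant is $Js+O(1)$ by (i). This matrix equals $I+s^2C_J+s^2\mathbf 1\mathbf 1'/2$. The rank-one term changes the determinant by a factor in $[1,1+Js^2/2]$.
\end{proof}

Below, $\Pi$ denotes the projection that removes the mean of a vector.

\begin{lemma}\label{smallball}
Let $\xi$ be a $J\times p$ matrix with independent $N(0,C_J)$ columns.

(i) $P\{J^2/s_{\min}^2(\Pi\xi)>r\}\le c_0J^{c_1}e^{-r/8}$ for $0\le r\le16\sqrt J$.

(ii) For each $\kappa>0$ there is a fixed $J=q_0$ for which $P\{s_{\min}(\Pi\xi)\le n^{-\kappa}\}=O(n^{-2})$.
\end{lemma}

\begin{proof}
(i) We may take $r\ge1$ and $J$ large. Each entry of $\xi$ has variance at most $J$, so $P(\|\xi\|>J^2)\le2pJe^{-J^2/(2p)}$. Take a $J^{-3}$-net of the unit sphere with at most $(3J^3)^p$ points. If $\|\xi\|\le J^2$ and the event in (i) occurs, then $\|\Pi\xi e\|\le Jr^{-1/2}+J^{-1}$ for some $e$ in the net. Put $c=r/2$. For fixed $e$, Markov's inequality, (\ref{interlace}) and Lemma \ref{det} bound the probability of this by
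\[
\exp\Big\{\frac{c^2(Jr^{-1/2}+J^{-1})^2}{2J^2}\Big\}\det\Big(I+\frac{c^2}{J^2}\Pi C_J\Pi\Big)^{-1/2}\le c_0e^{r/8}(1+r)e^{-r/4}.
\]

(ii) For fixed $J$, $P(\|\xi\|>n^\kappa)=O(n^{-2})$, and $\Pi\xi e$ has a bounded density on a space of dimension $J-1$. An $n^{-2\kappa}$-net gives the bound $O(n^{2\kappa p-\kappa(J-1)}+n^{-2})$. Take $J$ large enough.
\end{proof}

For a window $(n,h,J)$, let $\xi_\pm$ and $Z_\pm$ collect the $\xi_t'$ and $Z_t$ over the two ranges in Step 3. Put $D^0=J\|\xi_+^+Z_+-\xi_-^+Z_-\|$, or $D^0=0$ if $N\le2J$. Write $Z=Z_+$. Let $V$ collect $V_t-h^{-1/2}W_v((N-J)h)$ over $N-J<t\le N$, so that $V\sim N(0,C_J)$. Define $\mathcal L_g^0$ like $\mathcal L_g$, with $\xi_t$ in place of $X_t$, and let $P_g$ project onto the orthogonal complement of $A\mathcal L_g^0$. By Lemma \ref{det}, $\|A\|\le1$ and $\|A^{-1}\|\le2J$.

\begin{lemma}\label{good}
Almost surely, all but finitely many windows satisfy:
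\begin{enumerate}
\item[(i)] $D^0\le2\ell_\nu+2\sqrt\ell$;
\item[(ii)] $\|AZ\|^2\le z-1$;
\item[(iii)] $\|P_gA(Z+cV/J)\|^2>z+1$ for all $g$ and all $c\le J^4$ of the form $z+iJ^{-2}$, $i=0,1,\dots$;
\item[(iv)] $\|V\|\le J^2$, and $\|P_gAV\|\ge J^{-2}$ for all $g$.
\end{enumerate}
\end{lemma}

\begin{proof}
We show that, for large $\ell$, each property fails with probability at most
\begin{equation}\label{target}
\exp(-\ell-\sqrt\ell+c_0\ln^2\ell).
\end{equation}
This suffices. Indeed, if $h=2^j$ then $e^\ell\ge Nj\ln2$. So at most $c_0re^r$ pairs $(N,j)$, and at most $c_0r^4e^r$ windows, have $r\le\ell<r+1$. Hence (\ref{target}) is summable over all windows.

(i) Put $z_1=2\ell_\nu+2\sqrt\ell$, so that $4z_1\le16\sqrt J$. Let $R_\pm=J^2/s_{\min}^2(\Pi\xi_\pm)$, $\bar R_\pm=\min(R_\pm,4z_1)$ and $w=h^{-1/2}B((N-2J-1)h)$. The variables $R_+$, $R_-$ and $w$ are independent, since they depend on increments of $B$ over disjoint intervals. Integrating the bound in Lemma \ref{smallball}(i) gives $Ee^{\bar R_\pm/8}\le c_0J^{c_1}$.

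Given $B$, $D^0$ is the norm of a centred Gaussian vector whose covariance has norm at most $R_++R_-$. Moreover
\[
z_1^2/(R_++R_-)\ge z_1-(\bar R_++\bar R_-)/4 .
\]
Without truncation this is the inequality of arithmetic and geometric means, and with truncation the right side is not positive. Since $P(\chi_p^2>t)\le c_0(1+t)^{p/2}e^{-t/2}$ for $t\ge0$,
\[
P(D^0>z_1|B)\le c_0(1+z_1)^{p/2}\exp\{-z_1/2+(\bar R_++\bar R_-)/8\}.
\]
Therefore $P(D^0>z_1|w)\le c_0J^{c_1}e^{-\ell_\nu-\sqrt\ell}$. As $J\le\ell^3$, this is (\ref{target}) for $p\ge2$.

For $p=1$ we need a further factor $N^{-1/2}$. On $\{|w|\le J^2\}$ it is supplied by $P(|w|\le J^2)\le c_0J^2N^{-1/2}$. On $\{|w|>J^2\}$, all the $2J$ regressor values exceed $J^2/2$ in modulus, except with probability at most $c_0Je^{-J^3/24}$. The conditional variance is then at most $8J^{-3}$, so that $P(D^0>z_1|B)\le2e^{-J^3/16}$. Both terms are smaller than (\ref{target}).

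(ii) Let $a_r$ be the eigenvalues of $z^2C_J/J^2$, and note that $z\le16\sqrt J$. By Lemma \ref{det},
\[
E\exp\big(\tfrac38\|AZ\|^2\big)=\prod_r\Big(\frac{1+a_r}{1+a_r/4}\Big)^{1/2}\le c_0e^{z/4}.
\]
So (ii) fails with probability at most $c_0e^{-z/8}=c_0e^{-\ell-\sqrt\ell}$.

(iii) For $c\ge z$, the covariance of $A(Z+cV/J)$ is $A(I+c^2C_J/J^2)A\ge z^2C_J/J^2$. The projection $P_g$ is independent of $(Z,V)$ and has corank at most $2(q+p+1)$. By (\ref{interlace}) and Lemma \ref{det},
\[
E\exp\big\{-\tfrac18\|P_gA(Z+cV/J)\|^2\big\}\le c_0(1+z^2)^{q+p+1}e^{-z/4}.
\]
Each pair $(g,c)$ therefore fails with probability at most $\exp(-z/8+c_0\ln^2\ell)$. There are at most $J^7$ pairs.

(iv) As in Lemma \ref{smallball}, $P(\|V\|>J^2)\le2Je^{-J^2/2}$. The covariance of $AV$ is at least $I/(48J^2)$, and $P_g$ has rank at least $J/2$. Hence $P(\|P_gAV\|<J^{-2})\le(7/J)^{J/2}$. Since $J\ge\ell^2$, these bounds suffice.
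\end{proof}

The next two lemmas serve the lower bounds. A \emph{partial coupling} of a probability law is a measure on pairs, both of whose marginals are bounded above by that law.

\begin{lemma}\label{coupling}
Let $\zeta=(\zeta_1,\zeta_2,\dots)$ have independent finite-dimensional components. Let $F_j^0$ and $F_j^1$ be measurable functions of $\zeta$, and let $\pi_j\in[0,1]$ be constants with $\sum\pi_j=\infty$. For every large $j$, suppose that we are given
\begin{enumerate}
\item[(a)] a partial coupling of the law of $(\zeta_1,\dots,\zeta_{j-1})$ with mass at least $1/2$;
\item[(b)] for each coupled pair of pasts, measurably, a partial coupling of the law of $\zeta_j$ with mass at least $\pi_j$.
\end{enumerate}
Suppose that $F_j^0(\zeta)=F_j^1(\zeta')$ whenever $\zeta$ and $\zeta'$ are coupled in this way and have a common continuation after index $j$. Then, for any measurable sets $\mathcal A_j$, the events
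\[
E_j=\{F_j^0(\zeta)\in\mathcal A_j\}\cup\{F_j^1(\zeta)\notin\mathcal A_j\}
\]
occur infinitely often with probability at least $1/16$.
\end{lemma}

\begin{proof}
Scale the measures in (b) to have mass exactly $\pi_j$, and draw the common continuation independently from its law. This gives a measure on pairs $(\zeta,\zeta')$ with mass at least $\pi_j/2$. Each marginal has a density with respect to the law of $\zeta$. That density is at most one, depends only on $\zeta_1,\dots,\zeta_j$, and has conditional mean at most $\pi_j$ given $\zeta_1,\dots,\zeta_{j-1}$.

Let $g_j$ be the sum of the two densities. In each coupled pair, at least one member lies in $E_j$. Hence $E(g_j;E_j)\ge\pi_j/2$.

Put $G=\sum g_j$, $Q=\sum\pi_j$ and $\mathcal E=\bigcup E_j$, all over $j_0\le j\le j_1$. We have $Eg_j^2\le4\pi_j$, and $Eg_ig_j\le4\pi_i\pi_j$ for $i<j$. By the Cauchy--Schwarz inequality,
\[
Q^2/4\le\{E(G;\mathcal E)\}^2\le P(\mathcal E)(4Q+4Q^2).
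\]
Let $j_1\to\infty$, and then $j_0\to\infty$.
\end{proof}

The \emph{overlap} of two densities is $\int\min(f_0,f_1)$. It equals the infimum over tests of the sum of the two error probabilities.

\begin{lemma}\label{overlap}
Let $s\to0$ and $c=sd\to\infty$. Uniformly in $0\le s'\le s$, $d'\le d$ and $\|\mu\|\le1$, the overlap of $N(0,I_{d'})$ and $N(\mu,I_{d'}+s'^2M_{d'})$ is at least $\exp\{-(1+o(1))c/8\}$.
\end{lemma}

\begin{proof}
First let $s'=s$, $d'=d$ and $\mu=0$, and call the densities $f_0$ and $f_1$. By Lemma \ref{det}, $\psi(t)=\ln\det(I+ts^2M_d)$ satisfies $\psi(t)/c\to\sqrt t$ for each $t>0$. By concavity, $\psi'(1/4)/c\to1$. Let $f_*=f_0^{1/4}f_1^{3/4}/H$, where the normalising constant is
\[
H=\exp\{\psi(1)/8-\psi(1/4)/2\}=\exp\{-c/8+o(c)\}.
\]
Let $a_r$ be the eigenvalues of $s^2M_d$. Under $f_*$, $\Lambda=\ln(f_1/f_0)$ is distributed as
\[
\frac12\sum_r\frac{a_r}{1+a_r/4}\,G_r^2-\frac12\psi(1),
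\]
with $G_r$ independent standard normal. Its mean is $\{\psi'(1/4)-\psi(1)\}/2=o(c)$, and its variance is at most $2\psi'(1/4)=O(c)$. Since $\min(f_0,f_1)\ge Hf_*e^{-|\Lambda|}$, Jensen's inequality shows that the overlap is at least some $\pi=\exp\{-c/8+o(c)\}$.

A smaller $d'$ is obtained by discarding coordinates. A smaller $s'=as$ is obtained by mapping $y$ to $ay+(1-a^2)^{1/2}G$, with $G$ an independent standard normal vector. Neither operation reduces the overlap.

So, when $\mu=0$, every test has one error probability of at least $\pi/2$. Adding $\mu$ leaves the null error unchanged. As $\mu$ has Mahalanobis norm at most one, the Neyman--Pearson lemma shows that an event with probability at least $\pi/2$ under the centred alternative keeps probability at least $\Phi(\Phi^{-1}(\pi/2)-1)=\pi^{1+o(1)}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{lrv}]
Put $h=\lceil m^\gamma\rceil$, $J=\lfloor m/h\rfloor$ and $e=m^{\rho-\gamma/2}$. Let $E^0$ and $\widetilde E$ collect the normalised block increments of $W_\epsilon$ and of the partial sums of $\epsilon_i$. Let $\xi$ and $\widetilde\xi$ be the $J\times p$ block designs. All orders below hold a.s.

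By Bernstein's inequality, the average outer product of the normalised increments of $W$ is $\Omega+O(J^{-1/3})$. In view of (\ref{approx}), it remains to show that $J^{-1/2}\|\widetilde E-\widehat E\|$ is polynomially small. Here $\widetilde E-\widehat E$ is the projection of $\widetilde E$ on the columns of $\widetilde\xi$.

Lemma \ref{smallball}(i) with $r=\ln^2m$, together with (\ref{approx}), gives $s_{\min}(\widetilde\xi)\ge J/(2\ln m)$ eventually. Split $\xi_t$ into $h^{-1/2}B(th-h)$ and a within-block term. This writes $\xi'E^0$ as a martingale with variance $O(J^2)$ plus $J$ terms with bounded second moments. The entries of $\xi'E^0$ are quadratic in Gaussian variables, so all their $L^r$ norms are $O(J)$. By the Borel--Cantelli lemma, $\|\xi'E^0\|=O(J^{5/4})$. Finally $\|\xi\|=O(J\ln m)$ and $\|E^0\|=O(J^{1/2}\ln m)$, so
\[
J^{-1/2}\|\widetilde E-\widehat E\|\le\frac{\|\widetilde\xi'\widetilde E\|}{J^{1/2}s_{\min}(\widetilde\xi)}=O\{(J^{-1/4}+e)\ln^2m\}.\qedhere
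\]
\end{proof}

\section{Proofs}\label{proofs}

\begin{proof}[Proof of Theorem \ref{upper}]
By (\ref{approx}), Proposition \ref{lrv} and $n\le m^\theta$, there is $\kappa>0$ such that a.s., for all large $m$ and all windows with $m<n\le T$,
\begin{equation}\label{close}
\|\widehat\Omega-\Omega\|+\max_{t\le N}\big(\|\widetilde\xi_t-\xi_t\|+|\widetilde Z_t-Z_t|+|\widetilde V_t-V_t|\big)\le n^{-4\kappa}.
\end{equation}
Both $J$ and the number of windows at time $n$ are bounded by powers of $\ln n$. By Lemma \ref{smallball}(ii), we may therefore also assume that $s_{\min}(\Pi\xi)\ge n^{-\kappa}$ on every run of $q_0$ consecutive blocks used in such a window. The same then holds on every longer run. We may further assume that $q\ge q_0$ and that the conclusions of Lemma \ref{good} hold. None of these events involves $k$, $\Delta$ or $\sigma$, and the rest of the proof is deterministic.

\medskip\noindent\textit{The slope statistic.} Suppose that the trend is absent from the window, and that the slope equals $\beta_-$ and $\beta_+$ on the two ranges of Step 3. Then
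\[
\widehat b_\pm=\widehat\Sigma^{1/2}\Sigma^{-1/2}\big\{h\widehat\omega^{-1}\Sigma^{1/2}\beta_\pm+\widetilde\xi_\pm^+\widetilde Z_\pm\big\}.
\]
For matrices of full column rank, $\|F^+-G^+\|\le2\|F^+\|\|G^+\|\|F-G\|$ (Wedin, 1973). Also $\|\xi_\pm^+\|\le n^\kappa$, $\|\widetilde\xi_\pm^+\|\le2n^\kappa$ and $\|Z_\pm\|=O(J^{1/2}\ln n)$. Hence $\widetilde\xi_\pm^+\widetilde Z_\pm-\xi_\pm^+Z_\pm=O(n^{-\kappa})$. Lemma \ref{good}(i) now gives
\begin{equation}\label{Dbound}
\big|D-Jh\widehat\omega^{-1}\|\widehat\Sigma^{1/2}(\beta_+-\beta_-)\|\big|\le2\ell_\nu+3\sqrt\ell .
\end{equation}

\noindent\textit{Part (i).} If $n\le k$ or $H_0$ holds, then (\ref{Dbound}) excludes a slope signal. If $n\le k$ or $\sigma=0$, then $Y-\widetilde Z\in\mathcal L_g$, where $g$ is the group containing date $k$, or any group if none does. So $S\le\|A\widetilde Z\|^2\le z$, by Lemma \ref{good}(ii) and (\ref{close}).

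\medskip\noindent\textit{Part (ii).} Write $L=L_1(k,d)$, so that $\ln\ln m\le L\le2\ln k$ and $L_\nu\ge L/2$. Choose the power of two $h$ with $2L^2\le\bar d/h<4L^2$, and put
\[
J=\lfloor\bar d/h\rfloor-1,\qquad N=\lceil k/h\rceil+J,\qquad n=Nh .
\]
Then $k<n\le k+\bar d$ and $N>2J$. The first range in Step 3 ends before $k$, and the second starts after $k$. Also $\ell=L+O(\ln L)$, $\ell_\nu=L_\nu+O(\ln L)$ and $Jh\sim\bar d$, uniformly in $(k,d)$. Since $\bar d\ge k^{\gamma'}$, we have $h\ge n^\gamma$, so $(n,h,J)$ is a window for large $m$. By (\ref{Dbound}),
\[
D\ge(1+\eta-o(1))4\ell_\nu-2\ell_\nu-3\sqrt\ell>2\ell_\nu+4\sqrt\ell .
\]

\noindent\textit{Part (iii).} Choose $h$, $J$ and $N$ in the same way, with $d$ in place of $\bar d$. By Assumption \ref{horizon} we again have $\ell=L+O(\ln L)$. We obtain a window with $n\le k+d$ whose last $J$ blocks all follow $k$. Put $c=Jh\sigma/\widehat\omega$, so that $c\ge z$ for large $m$.

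Let $\widetilde V$ collect the $\widetilde V_t$, recentred by the same constant as $V$, and put $\Psi=\widetilde Z+c\widetilde V/J$. Then $Y-\Psi$ is an affine function of $X_t$, and so belongs to every $\mathcal L_g$.

Suppose that $S\le z$. Then $\|A(\Psi-w)\|\le\sqrt z$ for some $g$ and some $w\in\mathcal L_g$. By $\|A^{-1}\|\le2J$ and Lemma \ref{good}(ii) and (iv), $\|w\|\le c_0cJ$.

Each side of $g$ is empty or has at least $q_0$ blocks. On a non-empty side, $w=\mu\mathbf 1+\Pi\widetilde\xi b$, and the two terms are orthogonal. Hence $\|b\|\le2n^\kappa\|w\|$. Replacing $\widetilde\xi$ by $\xi$ gives $w^0\in\mathcal L_g^0$ with $\|w-w^0\|\le cn^{-2\kappa}$. As $P_gAw^0=0$, (\ref{close}) yields
\[
\|P_gA(Z+cV/J)\|\le\sqrt z+cn^{-\kappa}.
\]
By Lemma \ref{good}(ii) and (iv), the left side is at least $cJ^{-3}-\sqrt z$. This forces $c\le J^4$.

Round $c$ down to the grid in Lemma \ref{good}(iii). This changes the left side by at most $J^{-3}\|V\|\le J^{-1}$. At the grid point, the squared norm is thus at most $(\sqrt z+2/J)^2\le z+1$. This contradicts Lemma \ref{good}(iii), so $S>z$.
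\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We work along a subsequence $m_j$, and write $k_j$, $d_j$, $\Delta_j$, $\sigma_j$ and $n_j=k_j+d_j$ for the values at $m_j$. Let $\mathcal A_j$ be the set of samples up to time $n_j$ for which $P^*(\tau_{m_j}\le n_j)>(1+\alpha)/2$. Let $F_j^0$ and $F_j^1$ be the samples generated under $H_0$ and under the alternative. If (\ref{valid}) and (\ref{detect}) both held, the events $E_j$ of Lemma \ref{coupling} would a.s.\ occur finitely often. It is therefore enough to verify the conditions of that lemma given the whole path of $x$, for a set of paths with positive probability.

Given $x$, the data are equivalent to $(y_i-\beta'x_i-\lambda'u_i)/\omega$. This is the break term divided by $\omega$, plus the i.i.d.\ standard normal noise $(\epsilon_i-\lambda'u_i)/\omega$. We cut time into consecutive segments, and let $\zeta_j$ consist of the noise and the increments of $v$ in segment $j$. Whenever the observations in a segment have two laws with overlap $\pi$, there is a partial coupling of mass $\pi$ under which they agree. To construct it, draw the observations from the minimum of the two densities, and draw the underlying variables from their respective conditional laws.

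\medskip\noindent\textit{The subsequences.} In case (a), let $m_{j+1}$ be the least $m$ with $k_m\ge n_j$. Regular variation gives $d_{m'}\le c_0d_m$ whenever $k_{m'}\le4k_m$. Using also $k_{m+1}-k_m\le d_m$, we get
\begin{equation}\label{spacing}
d_j\le k_{j+1}-k_j\le c_0d_j,\qquad d_{j+1}\le c_0d_j .
\end{equation}
The segments are $(n_{j-1},n_j]$. The break does not affect earlier segments, so we take the two pasts to be identical.

In case (b), consecutive ratios of $k_m$ and of $k_m+d_m$ tend to one. For part (i) we choose $k_j\sim j^j$, with segments $(k_{j-1},k_j]$. For part (iii) we choose $n_j\sim j^j$, with segments $(n_{j-1},n_j]$. In both, the ratio of consecutive endpoints is eventually below $1/j$, and $L_1(k_j,d_j)\le2\ln j$.

In every case,
\begin{equation}\label{diverge}
\sum_je_j=\infty,\qquad\text{where }e_j=\exp\{-L_1(k_j,d_j)\}=\frac{\bar d_j}{k_j\ln k_j}.
\end{equation}
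In case (a), this follows from (\ref{spacing}) by comparison with $\int dt/(t\ln t)$. In case (b), $e_j\ge c_0/(j\ln j)$.

\medskip\noindent\textit{Part (iii).} Write $L_j=L_1(k_j,d_j)$ and $s=(1-\eta)8L_j/d_j$. If $k_j\ge n_{j-1}$, as always in case (a), take identical pasts. By Lemma \ref{overlap}, the overlap in segment $j$ is at least $e^{-(1-\eta+o(1))L_j}\ge e_j$.

Suppose instead that case (b) holds and $k_j<n_{j-1}$. With probability tending to one, $\max_{i\le n_{j-1}}|v_i|\le L_j(n_j/j)^{1/2}$. Since $n_j\le2d_j$, the vector
\[
\big(\omega^{-1}\sigma_j(v_{\min(i,n_{j-1})}-v_{k_j})I[i>k_j]\big)_{i\le n_j}
\]
then has norm at most $32L_j^2j^{-1/2}\to0$. On this event, use the same past values of $v$ in both copies, and couple the past noise so that the past observations agree. This partial coupling has mass tending to one. In segment $j$, the displayed vector is a mean shift of norm at most one, so Lemma \ref{overlap} again gives overlap at least $e_j$. By (\ref{diverge}), Lemma \ref{coupling} applies with $\pi_j=e_j$.

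\medskip\noindent\textit{Parts (i) and (ii): reduction to the regressors.} Let $L_j=L_{1/2}(k_j,d_j)$ in (i) and $L_j=L_1(k_j,d_j)$ in (ii). Put $w_i=\Delta_j'x_i/(\Delta_j'\Sigma\Delta_j)^{1/2}$, suppressing its dependence on $j$.

In case (a), the break shifts the observations in $K_j=(k_j,n_j]$ by $|\Delta_j|_*w_i$.

In case (b), invariance lets us subtract $\Delta_j'x_i$ from the alternative sample. The shift becomes $-|\Delta_j|_*w_iI[i\le k_j]$, so a common continuation after $k_j$ produces identical observations. We set $K_j=(k_{j-1},k_j]$. By the law of the iterated logarithm,
\begin{equation}\label{lil}
\max_{i\le k_{j-1}}w_i^2=O_{a.s.}(k_jL_j/j).
\end{equation}
The shift before $K_j$ thus has squared norm $O_{a.s.}(L_j^3/j^2)$. So the pasts can be coupled to give identical observations, with mass tending to one.

In both cases, the overlap in segment $j$ is
\[
\pi_j=2\Phi(-\mu_j/2),\qquad \mu_j^2=|\Delta_j|_*^2\sum_{i\in K_j}w_i^2 .
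\]
It remains to show that $\sum\pi_j=\infty$ with positive probability.

Put $s=|\Delta_j|_*/(2\sqrt{1-\eta})$. Then $\pi_j\ge c_0\exp(-\frac12s^2\sum_{K_j}w_i^2)$ and $s\bar d_j\le2\sqrt{1-\eta}\,L_j$. Let $\mathcal G_{j-1}$ be generated by $x$ up to the left endpoint of $K_j$, and let $w^{(j)}$ be the value of $w_i$ at that endpoint. Given $\mathcal G_{j-1}$, $w_i$ is a standard Gaussian random walk on $K_j$, which has length $r\le\bar d_j$. By Lemma \ref{det}(i),
\begin{align*}
E(\pi_j|\mathcal G_{j-1})&\ge c_0\det(I+s^2M_r)^{-1/2}\exp\big\{-\tfrac12s^2(w^{(j)})^2\,\mathbf 1'(I+s^2M_r)^{-1}\mathbf 1\big\}\\
&\ge c_0\exp\big\{-\tfrac12s\bar d_j-\tfrac12s^2\bar d_j(w^{(j)})^2\big\}.
\end{align*}
For large $j$ this is at least
\[
\chi_j=L_je^{-L_j}\,I\big[|w^{(j)}|\le\bar d_j^{1/2}/L_j\big].
\]
Since $\pi_j$ is $\mathcal G_j$-measurable, L\'evy's lemma reduces the problem to showing that $P(\sum\chi_j=\infty)>0$.

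\medskip\noindent\textit{Parts (i) and (ii): divergence.} In (ii), $w^{(j)}=0$. In (i) under case (b), the indicator equals one eventually, by (\ref{lil}). In both situations $\chi_j\ge e_j$ eventually, and (\ref{diverge}) applies.

Consider finally (i) under case (a). Now $w^{(j)}\sim N(0,k_j)$ and $e^{-L_j}=e_j(k_j/d_j)^{1/2}$. Hence $c_0e_j\le E\chi_j\le e_j$ and, for $i<j$,
\[
E(\chi_j|x_1,\dots,x_{k_i})\le e_j\{k_j/(k_j-k_i)\}^{1/2}.
\]
If $k_j\ge2k_i$, this is at most $2e_j$. By (\ref{spacing}), the sum over the remaining $j>i$ is at most
\[
c_0k_i^{-1/2}\sum_{k_i<k_j<2k_i}\frac{k_j-k_{j-1}}{(k_j-k_i)^{1/2}}\le c_0k_i^{-1/2}\int_0^{k_i}t^{-1/2}dt=2c_0 .
\]
As $\chi_j\le1$, the partial sums $\Xi$ of $\sum\chi_j$ satisfy $E\Xi^2\le c_1\{E\Xi+(E\Xi)^2\}$. By (\ref{diverge}), $E\Xi\to\infty$. The Paley--Zygmund inequality shows that $P(\Xi\ge E\Xi/2)$ is bounded away from zero. So the series diverges with positive probability.
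\end{proof}

\begin{proof}[Proof of Proposition \ref{tratio}]
Take $m=m_j=j^j$ and $K=(1-\eta)\ln\ln m$. By symmetry we may assume that $\Delta_m\ge0$. Write $G=\sum_{m<i\le2m}x_i^2$. Then $t_m=Z$ under $H_0$, and $t_m=Z+\Delta_mG^{1/2}$ under the alternative. Here $Z$ is standard normal and independent of $x$ and of the errors up to time $m$. Let $E_j$ be the event that the test errs in at least one of these two situations. We bound its probability given the innovations up to time $2m_{j-1}$.

If $z_m\le\sqrt{2K}$, a false rejection has probability at least $e^{-(1+o(1))K}$.

If $z_m>\sqrt{2K}$, the break is missed whenever
\[
-\sqrt{2K}\le Z\le-\sqrt{K/2}\qquad\text{and}\qquad G\le m^2/(6K),
\]
because then $\Delta_mG^{1/2}\le3\sqrt{K/2}$ and $|t_m|\le\sqrt{2K}$. The first event has probability $e^{-(1+o(1))K/4}$.

For the second, note that $|x_{2m_{j-1}}|\le\sqrt m$ eventually, a.s. So $|x_m|\le\sqrt m/K$ has conditional probability at least $c_0/K$. Embed the subsequent increments of $x$ in a Wiener process, and rescale it to a standard Wiener process $B$ on $[0,1]$. Outside an event of probability $o(1/m)$,
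\[
G^{1/2}/m\le|x_m|/\sqrt m+\Big(\int_0^1B^2\Big)^{1/2}+m^{-1/2}\ln m .
\]
Cameron and Martin (1944) give $\ln P(\int_0^1B^2\le1/r)\sim-r/8$ as $r\to\infty$. Taking $r\sim6K$, the second event has conditional probability at least $e^{-(1+o(1))3K/4}$.

In either case, the conditional probability of $E_j$ is eventually at least $e^{-(1+o(1))K}\ge1/(j\ln j)$. By L\'evy's lemma, $E_j$ occurs infinitely often a.s.
\end{proof}

\end{document}
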